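# Solving Open Piecewise Linear Systems Is Complete for PLS ∩ PPADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton's method by successive piecewise linearization converges quadratically if the linearization at the root is open. Each step solves a piecewise linear system, and it has been observed that openness tends to make these systems easy. We determine the worst case complexity of open systems. Finding a root of an open piecewise linear map in abs-normal form is complete for PLS ∩ PPADS, already for two equations in two unknowns. Hence it is as hard as every problem in CLS, and in the black-box model it cannot be reduced to the computation of a Brouwer fixed point. We then bound the cost by a condition number $\kappa$ that is derived from a difference-of-convex decomposition. An open system of $m$ piecewise smooth equations in $n$ unknowns can be solved to relative residual $\varepsilon$ with $(n\kappa)^{O(n-m+\log n)}\log(1/\varepsilon)$ expected function evaluations, whatever the number of kinks. A counterexample shows that the term $n-m$ is necessary in the class of maps covered by this bound.

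## 1 Introduction

This article is concerned with the cost of solving
$$F(x)=0,$$
where $F:\mathbb R^n\to\mathbb R^m$ is piecewise linear (PL) or piecewise smooth, and where the only regularity assumption is that $F$ is an *open* map. Such a map need not be locally injective, and its Clarke Jacobians may contain singular matrices.

A function is called piecewise composite smooth (PCS) if it is evaluated by a finite program of $C^{1,1}$ operations and absolute values. Griewank [Gri13] attached to it, at every point $\mathring x$, a PL model $\lozenge_{\mathring x}F$ with an error of second order. The generalized Newton method of [GSL+18] moves from $\mathring x$ to the nearest root of this model. Radons, Lehmann, Streubel and Griewank [RLSG18] proved that it converges quadratically to a root $x^*$ whenever $\lozenge_{x^*}F$ is locally open. They also report that, under openness, a step usually costs about as much as a linear solve. We ask how much of this observation holds in the worst case.

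The neighboring cases have been studied extensively. Solvability of general PL systems is NP-complete [Chu89], and their surjectivity is $\Pi_2^P$-complete [Myr26]. The stably open systems of [RLSG18] lead to linear complementarity problems with a P-matrix. These lie in the class UEOPL [FGMS20], and interior point methods solve them in time polynomial in the input size and the handicap of the matrix [KMNY91, MVV26]. For general open systems there are path following methods [Kat65, ES76, GBRS15], whose cost is bounded by the possibly exponential number of linear pieces.

Our main result, Theorem 3.4, is that **solving an open square PL system is complete for PLS ∩ PPADS, even if $n=2$**. This class coincides with the class SOPL [GHJ+22a], and
$$\mathrm{UEOPL}\ \subseteq\ \mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}\ \subseteq\ \mathrm{SOPL}=\mathrm{PLS}\cap\mathrm{PPADS},$$
cf. [FGHS23]. Both inclusions are strict in the black-box model [GHJ+22b]. Thus openness removes NP-hardness, unless NP = coNP [MP91]. But a polynomial solver for open planar systems would solve every problem in CLS, which is impossible under cryptographic assumptions [HY20].

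After some preparations (Section 2), we prove this in Section 3. The embedding of a succinctly given path into a planar map goes back to [HPV89], and the removal of crossings to [CD09]. The new difficulty is that every Jacobian determinant has to be positive. We meet it by giving each path its own sheets of a branched covering of the plane.

Section 4 shows what openness does achieve for well conditioned systems. For differences of convex functions, descent methods efficiently reach approximately stationary points [KL23], but such a point of $\|F\|$ need not be near a root. We give a randomized continuation method which does approach a root. For square systems its cost is quasi-polynomial in the dimension and the condition number (Theorem 4.6). We close with some open questions.

## 2 Abs-Normal Forms and Search Problems

### 2.1 Piecewise Linear Functions

PL functions are continuous and have finitely many pieces. They are given in *abs-normal form* (ANF)
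$$z=a+Zx+L|z|,\qquad F(x)=b+Jx+Y|z|, \tag{1}$$
with $z\in\mathbb R^s$, rational data, and $L$ strictly lower triangular. Up to a polynomial change in size, an ANF is the same as a *program*, that is, a straight-line code made of rational constants, sums, rational multiples, $\operatorname{abs}$, $\max$ and $\min$. Every PL function with rational pieces has a program [Sch12, Prop. 2.2.2].

For $\sigma\in\{-1,0,1\}^s$ and $\Sigma=\operatorname{diag}\sigma$ put $z^\sigma(x)=(I-L\Sigma)^{-1}(a+Zx)$. The sets
$$P_\sigma=\{x:\operatorname{sign}z(x)=\sigma\}=\{x:\operatorname{sign}z^\sigma(x)=\sigma\}$$
are disjoint, relatively open polyhedra. On $P_\sigma$ the map $F$ equals an affine map $F_\sigma$ with linear part $J_\sigma$. The $n$-dimensional $P_\sigma$ are called *cells*.

For $m=n$, the map $F$ is open if and only if it is *coherently oriented*, that is, $\det J_\sigma$ has the same nonzero sign on all cells [Sch12, Prop. 2.3.7]. After negating one equation, if necessary, this sign is positive. We call a cell *positive* if $\det J_\sigma>0$.

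### 2.2 Total Search Problems

**Definition 2.1** (Open Root). Given an ANF with $m=n$, find a root of $F$ or a cell that is not positive.

**Definition 2.2** (Sink of Potential Line). Two Boolean circuits $S,P$ map $\{0,\dots,K-1\}$ to itself, where $K$ is given in binary. There is an edge $u\to v$ if $u<v$, $S(u)=v$ and $P(v)=u$. Node $0$ has an outgoing edge. Find a *sink*, that is, a node with an incoming but no outgoing edge.

The graph consists of disjoint increasing paths and isolated nodes. The first nodes of the paths are called *sources*. They do not count as solutions. In the usual formulation a third circuit computes a potential that increases along edges. One passes to Definition 2.2 by numbering the nodes by potential and name, with the number $0$ reserved for the given source.

SOPL is the class of search problems that reduce to this problem in polynomial time. It equals PLS ∩ PPADS by [GHJ+22a, Thm. 2].

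### 2.3 Programs from Local Descriptions

The following lemma combines the familiar devices of digit extraction and folding, cf. [Myr26] and the references there.

**Lemma 2.3.** *Let $X\subseteq[1,D]^2$ and $f:X\to[-B,B]$, with integers $B,D$. Let $f_1,\dots,f_r$ be programs in four variables. Suppose that a Boolean circuit assigns to every $p\in\{0,\dots,D+1\}^2$ an index $j(p)$ with*
$$f(x)=f_{j(p)}(x,x-p)\qquad\text{for all }x\in X\text{ with }\|x-p\|_\infty\le1 .$$
*Then a program that equals $f$ on $X$ can be built in time polynomial in $\log B$, $\log D$ and the sizes of the circuit and the $f_j$.*

*Proof.* Fix $o\in\{0,1,2,3\}^2$ and let $d_o(x)$ be the $\ell_\infty$-distance from $x$ to $o+4\mathbb Z^2$. To compute it, start in each coordinate with $\theta=|x_i-o_i|$ and apply $\theta\leftarrow\min(\theta,2^k-\theta)$ for $k=\lceil\log_2(D+3)\rceil,\dots,2$.

Suppose that $d_o(x)\le1$, and let $p$ be the nearest point of $o+4\mathbb Z^2$. Then $\theta=(x_i-o_i+2)/4$ has integer part $(p_i-o_i)/4$ and fractional part in $[\frac14,\frac34]$. Its binary digits are therefore computed exactly, for decreasing $k$, by
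$$\beta_k=\min(1,\max(0,4(\theta-2^k))),\qquad\theta\leftarrow\theta-2^k\beta_k .$$
Simulating the circuit with $\min(\cdot,\cdot)$ and $1-(\cdot)$ yields numbers $\chi_j$ that indicate whether $j=j(p)$. Put
$$\tilde f_o(x)=\max_j\bigl[\min(f_j(x,x-p),B)-2B(1-\chi_j)\bigr].$$
This program equals $f$ where $d_o\le1$. Elsewhere it is at most $B$, since always $\chi_j\in[0,1]$. Every $x$ has $d_o(x)\le\frac12$ for some $o$. Hence $f=\max_o[\tilde f_o-4B\max(0,d_o-\frac12)]$. ∎

## 3 The Complexity of Open Piecewise Linear Systems

### 3.1 Path Following

The upper bound comes from Katzenelson's method [Kat65] with the usual lexicographic perturbation.

**Proposition 3.1** (Membership). *Open Root lies in SOPL.*

*Proof.* Call a rational object *short* if its encoding length is polynomial in that of the ANF. Let $\mathcal H$ be the family of zero sets of the nonconstant functions $z_i^\sigma$. These hyperplanes are short, and off their union $\operatorname{sign}z$ is locally constant.

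Put $e(\varepsilon)=(\varepsilon,\varepsilon^2,\dots,\varepsilon^n)$. By Cauchy's root bound, a short nonconstant affine function has constant nonzero sign at $e(\varepsilon)$ for $0<\varepsilon\le2^{-q}$, where $q$ is polynomially bounded. In this way we find a short point $\bar x$ in a cell $P_{\sigma_0}$. We may assume that this cell is positive. For positive cells define
$$y(t)=(1-t)F(\bar x)+e(\varepsilon),\qquad x_\sigma(t)=F_\sigma^{-1}(y(t)).$$
One short $\varepsilon>0$ has the following properties for all positive cells.

1. The point $x_\sigma(t)$ lies on at most one member of $\mathcal H$ for each $t$, and on none for $t\in\{0,1\}$.
2. We have $x_{\sigma_0}(0)\in P_{\sigma_0}$.
3. If $x_\sigma(1)\in P_\sigma$, then $F_\sigma^{-1}(0)\in\overline{P_\sigma}$.

Indeed, a violation of the first property puts $e(\varepsilon)$ into a short proper affine subspace, for instance $F_\sigma(H\cap H')+\mathbb RF(\bar x)$. The other two follow because the relevant signs do not change as $\varepsilon\downarrow0$.

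The nodes of our graph are the positive cells for which the interval $I_\sigma=\{t\in[0,1]:x_\sigma(t)\in P_\sigma\}$ is nonempty. This can be tested in polynomial time. If $1\in I_\sigma$, the third property gives a root.

Otherwise let $t=\sup I_\sigma<1$. At time $t$ the line $x_\sigma$ crosses exactly one $H\in\mathcal H$, transversally. Just beyond $H$ lies a single cell $P_{\sigma'}$, which we find by evaluating the ANF at $x_\sigma(t+\varepsilon')$ for a small short $\varepsilon'$. If this cell is not positive, it is a solution.

If it is positive, then $F_\sigma$ and $F_{\sigma'}$ agree on $H$ and have the same orientation. So, near the crossing point, $F$ sends the two sides of $H$ to opposite sides of $F_\sigma(H)$. Hence $I_{\sigma'}$ begins at $t$, and we draw an edge $\sigma\to\sigma'$. The same computation, run backwards from $\inf I_{\sigma'}$, returns $\sigma$.

The short number $\inf I_\sigma$ increases strictly along edges. After scaling and rounding it is an integer potential. The node $\sigma_0$ has no incoming edge, and every node without an outgoing edge yields a solution. ∎

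### 3.2 Disjoint Lines in the Plane

Fix an instance of Definition 2.2. We first replace its paths by particles that move on a line and never meet.

**Lemma 3.2.** *There is a finite family of continuous functions $\gamma_i:\mathbb R\to[0,2K-2]$ with the following properties.*

1. *Each $\gamma_i$ is integer at integer times, has slope $0$, $1$ or $2$ between consecutive ones, and is constant before time $0$ and after time $K^2$.*
2. *$|\gamma_i-\gamma_j|\ge1$ for $i\ne j$, and $\gamma_0(0)=0$.*
3. *Every $\gamma_i(K^2)/2$ is a sink, and every sink occurs.*
4. *Given integers $k,p$, one can decide in polynomial time, with a bounded number of calls to $S$ and $P$, whether $\gamma_i(k)=p$ for some $i$, and find the slopes of this $\gamma_i$ before and after $k$.*

*Proof.* For $0\le u\le K$ let $O_u$ contain, from each path, its first node $\ge u$, or its sink if there is no such node. Thus $w\in O_u$ if and only if $w$ is not isolated, has no predecessor $\ge u$, and is either $\ge u$ or a sink. The set $O_0$ consists of the sources and $O_K$ of the sinks.

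Time is divided into phases $u=0,\dots,K-1$, each of which has unit steps $w=0,\dots,K-1$. At the start of phase $u$ the particles occupy $2O_u$. If $u$ has no outgoing edge, nothing moves. If $u\to v$, then $O_{u+1}=(O_u\setminus\{u\})\cup\{v\}$, and the only moves are the following.

- In step $u$, the particle at $2u$ moves to $2u+1$.
- In step $w$ with $u<w<v$ and $w\notin O_u$, the particle at $2w-1$ moves to $2w+1$.
- In step $w$ with $u<w<v$ and $w\in O_u$, the particles at $2w-1$ and $2w$ both move up by one.
- In step $v$, the particle at $2v-1$ moves to $2v$.

Before step $w\in(u,v]$ the occupied positions are $2(O_u\setminus\{u\})\cup\{2w-1\}$. This gives the fourth property. No move changes the order of the particles, which gives the second. The others are immediate. ∎

### 3.3 A Branched Covering with Hidden Roots

The plan is as follows. We cut the plane along the track of each particle and insert a wedge that is wrapped once around the image plane. The root on this new sheet lies at the far end of the track, where it reveals a sink. The original sheet also has a root, which would be easy to find, so we push it onto the sheet of $\gamma_0$. Since $\gamma_0$ cannot be recognized locally, every other track must receive a root in the same manner. It takes this root from a second wedge, which points backwards.

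We write $x=(t,h)$ and identify $\mathbb R^2$ with $\mathbb C$ when convenient. Let
$$V=\{(t,h):0\le h\le t+1\},$$
a wedge with apex $\alpha=(-1,0)$. Define $w:V\to\mathbb R^2$ on five rays by
$$w\bigl(\alpha+\lambda(1,j/4)\bigr)=\alpha+\lambda\,\mathrm i^{\,j},\qquad\lambda\ge0,\quad j=0,\dots,4,$$
and affinely on the four sectors between them. All four determinants are positive, and
$$w(t,h)=(t,0)\ \text{ on }\partial V,\qquad\|w(t,h)-\alpha\|_1=t+1\ \text{ on }V. \tag{2}$$
The union $V_1$ of the first two sectors is mapped onto the closed upper half-plane. The union $V_2$ of the last two is mapped onto the closed lower half-plane.

Let $y^*=(0,-4)$ and $Q=[-1,1]\times[-5,5]$. Let $\vartheta$ be the identity outside $Q$. Inside $Q$, let it map the four triangles spanned by $(0,4)$ and a side of $Q$ affinely onto those spanned by $y^*$ and the same side, fixing that side. Then $\vartheta$ is a PL homeomorphism with positive determinants, and $\vartheta(0,4)=y^*$. Put
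$$
\Phi(x)=\begin{cases}
\vartheta(w(x)),&x\in V_1,\\
w(x),&x\in V_2,\\
\vartheta(-w(-x)),&x\in-V_1,\\
-w(-x),&x\in-V_2,\\
(t,0),&\text{otherwise.}
\end{cases}
$$
The wedges $V$ and $-V$ meet in $[-1,1]\times\{0\}$, where both formulas give $\vartheta(t,0)$. On all other common boundaries the formulas agree by (2) and because $\vartheta(t,0)=(t,0)$ for $|t|\ge1$. So $\Phi$ is a PL map. It does not depend on the instance, it has positive determinants on $\pm V$, and $\Phi(t,0)=\vartheta(t,0)$ for all $t$.

**Proposition 3.3** (Hidden roots). *From an instance of Definition 2.2 one can construct in polynomial time an ANF of a map $F:\mathbb R^2\to\mathbb R^2$ all of whose cells are positive. If $F(t,h)=y^*$, then $|t-4|<1$ and $\lfloor h/40\rfloor$ is a sink. Every sink arises in this way.*

*Proof.* **Definition on a rectangle.** Put $\Gamma(t,h)=\Phi(t,h)-(t,0)$ and $g_i(t)=20\gamma_i(K^2(t-1))$. The $g_i$ vary only for $1\le t\le2$. On $\mathcal R=[-8,8]\times[-8,40K]$ define
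$$
F_0(t,h)=\begin{cases}
(t,0)+\sum_i\Gamma(t,h-g_i(t)),&h\ge0,\\
\vartheta(t,h),&h\le0.
\end{cases}
$$
For $|t|\le8$ we have $\Gamma(t,h)=0$ unless $|h|<9$. Thus at most one summand is nonzero at any point, and none is nonzero on the top side of $\mathcal R$.

The two formulas agree at $h=0$. For $t\le1$ only $g_0(t)=0$ contributes, and it gives $\Phi(t,0)=\vartheta(t,0)$. For $t\ge1$ both formulas give $(t,0)$, since $\Gamma(t,h')=0$ for $t\ge1$ and $h'\le0$.

We call the regions $\{(t,h)\in\mathcal R:h\ge0,\ (t,h-g_i(t))\in\pm V\}$ the *copies* of $\pm V$. The rest of $\mathcal R\cap\{h\ge0\}$ is the *background*. Let
$$F_\varepsilon(t,h)=F_0(t,h)+(0,\varepsilon h),\qquad\varepsilon=\varepsilon_0/K^2,$$
where $\varepsilon_0>0$ is a sufficiently small absolute rational constant. Note that $\|F_\varepsilon-F_0\|\le40\varepsilon_0$.

**Orientation.** On the background $F_\varepsilon(t,h)=(t,\varepsilon h)$, with determinant $\varepsilon$. Elsewhere $F_0$ is $\vartheta$, or $\Phi$ composed with a shear of slope at most $40K^2$. There $\det F_0'$ is bounded below by a positive absolute constant, and
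$$\det F_\varepsilon'=\det F_0'+\varepsilon\,(F_0')_{11}=\det F_0'+O(\varepsilon_0)>0 .$$

**Extension to the plane.** Traverse $\partial\mathcal R$ counterclockwise. Divide it at the corners, at $h=0$, and at the sector boundaries of the copies. We claim that every resulting segment $[p,q]$ satisfies
$$\det\bigl(F_\varepsilon(p),F_\varepsilon(q)\bigr)>0. \tag{3}$$
On the background the left side is $\varepsilon\det(p,q)>0$. On the three segments in $h\le0$, the map $F_0$ is the identity. On a segment in a copy of $\pm V$, it runs counterclockwise along one side of the square $\|y\mp\alpha\|_1=9$, which surrounds the origin. In the last two cases the pair $(F_0(p),F_0(q))$ belongs to a fixed finite list and has positive determinant. So (3) holds for small $\varepsilon_0$.

Now put
$$\mu(t,h)=\max\Bigl(1,\frac{|t|}8,-\frac h8,\frac h{40K}\Bigr),\qquad F(x)=\mu(x)\,F_\varepsilon\bigl(x/\mu(x)\bigr).$$
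On $\mathcal R$ this is $F_\varepsilon$. On the part of the cone over $[p,q]$ outside $\mathcal R$, it is the linear map that sends $p,q$ to $F_\varepsilon(p),F_\varepsilon(q)$. Its determinant is positive by (3). Hence $F$ is PL and all its pieces have positive determinant.

**Location of the solutions.** Let $F(x)=y^*$. If $x\notin\mathcal R$, then $F_\varepsilon(\partial\mathcal R)$ meets the segment $[0,y^*]$. This is impossible, since the top side is mapped to positive height and the other sides to points of norm greater than $5$.

So $x\in\mathcal R$. Then $F_0(x)$ is within $O(\varepsilon_0)$ of $(0,-4)$, and $\vartheta^{-1}(F_0(x))$ is within $O(\varepsilon_0)$ of $(0,4)$. The first fact excludes the background and the copies of $-V_2$, where $F_0$ takes values in the closed upper half-plane. The second excludes $h\le0$ and the copies of $-V_1$, where $\vartheta^{-1}\circ F_0$ takes values in the closed lower half-plane.

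Thus $x$ lies in a copy of $V$, and $w(t,h-g_i(t))$ is close to $(0,\pm4)$. By (2), $t+1$ is close to $5$. In particular $t>2$, so $g_i(t)=40v$ for a sink $v$, and $0\le h-40v\le9$.

Conversely, each copy of $V_2$ contains a point with $t=4$ and $F_0=y^*$. On a neighborhood of fixed size, $F_0$ is a translate of one fixed invertible affine map. This solution survives the small affine perturbation $(0,\varepsilon h)$.

**Size.** On $\mathcal R\cap\{h\ge0\}$ use the coordinates $(K^2(t-1),h/20)$. Within $\ell_\infty$-distance $1$ of a lattice point $(k,p)$, only particles with $|\gamma_i(k)-p|\le4$ contribute to $F_0$. Their relative positions and adjacent slopes form one of boundedly many patterns, which Lemma 3.2 computes. For each pattern, $F_0$ is a fixed PL function of $t$ and of the coordinates relative to $(k,p)$. After an integer translation, Lemma 2.3 gives programs for both components of $F_0$ on this set.

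The identity
$$F_0(t,h)=F_0(t,\max(h,0))+\vartheta(t,\min(h,0))-\vartheta(t,0)$$
then gives a program for $F_0$, and so for $F_\varepsilon$, on $\mathcal R$. All operations of a program are positively homogeneous. Hence replacing each additive constant $\beta$ by $\beta\mu(x)$ produces a program for $F$. ∎

**Theorem 3.4** (Completeness). *Open Root is complete for $\mathrm{SOPL}=\mathrm{PLS}\cap\mathrm{PPADS}$. For every fixed $n\ge2$ it remains hard under the promise that $F$ is open on all of $\mathbb R^n$.*

*Proof.* Membership is Proposition 3.1. Hardness for $n=2$ is Proposition 3.3, applied to $F-y^*$. For $n>2$ take the product with the identity. ∎

For $n=1$ an open map is monotone, and bisection finds its root in polynomial time. So the dimension in the theorem is the least possible, unless SOPL has polynomial algorithms.

The Newton operator of [RLSG18] asks for more than a root, and this has a further cost.

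**Corollary 3.5** (Nearest root). *Computing a root of minimal distance to a given point is NP-hard for open PL maps of the plane.*

*Proof.* Given a Boolean formula, number its assignments by $j\ge0$. Take the edge $0\to1$, and an edge $2j+2\to2j+3$ for each satisfying $j$. By the proof of Proposition 3.3, the solution of $F=y^*$ nearest to $(4,40K)$ has $\lfloor h/40\rfloor>1$ if and only if the formula is satisfiable. ∎

**Remark 3.6** (Black-box reductions). One value of the map in Proposition 3.3 requires a bounded number of calls to $S$ and $P$. By [GHJ+22b, Cor. 2], SOPL is not contained in PPA in the decision tree model. Hence no efficient reduction that accesses an open PL map only through its values can turn the root problem into a problem in PPA. This includes Brouwer fixed points and complementarity problems with a P-matrix.

## 4 Well Conditioned Systems

We now allow $m\le n$ and curved pieces. Norms are Euclidean, $B_r(x)$ is a closed ball, and $\Omega\subseteq\mathbb R^n$ is open and convex. We count function evaluations, with exact real arithmetic and exact sampling.

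### 4.1 Control Functions

**Definition 4.1** (Condition number). A map $F:\Omega\to\mathbb R^m$ is *open with constant $c$* if
$$F(B_{cr}(x))\supseteq B_r(F(x))\qquad\text{whenever }B_{cr}(x)\subseteq\Omega .$$
A function $\phi$ *controls* $F$ if $\phi+\langle u,F\rangle$ is convex for all $\|u\|\le1$. We call $F$ *$\Lambda$-controlled* if $F$ and some control function are $\Lambda$-Lipschitz. The *condition number* is $\kappa=c\Lambda\ge1$.

The first property is the covering form of metric regularity. A coherently oriented PL map has it with $c=\max\|J_\sigma^{-1}\|$, the maximum over all cells, cf. [RLSG18]. Maps with a control function are the delta-convex maps of [VZ89].

Control functions propagate through an evaluation procedure, cf. [GW20] for the PL case. Let a scalar $\lambda$-Lipschitz intermediate $v$ be controlled by $\phi_v$.

- A linear combination $\sum a_iv_i$ is controlled by $\sum|a_i|\phi_{v_i}$.
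- The function $|v|$ is controlled by $|v|+2\phi_v$, because $|v|+\phi_v=\max(\phi_v+v,\phi_v-v)$ is convex.
- If $|g'|\le a$ and $g'$ is $b$-Lipschitz, then $g(v)$ is controlled by $a\phi_v+\frac12b\lambda^2\|x-x_0\|^2$. This follows by comparing central second differences. Products reduce to squares.

The sum of the controls of the components controls $F$. Hence every PCS function is locally controlled. For the ANF (1) we may take
$$\Lambda=\mathbf 1^\top\bigl(|J|+3|Y|(I-3|L|)^{-1}|Z|\bigr)\mathbf 1. \tag{4}$$
For bounded switching depth this is polynomial in the dimensions and the entries.

Until the end of Proposition 4.5 we multiply $F$ and $\phi$ by $c$. Then $F$ is open with constant $1$, and $F,\phi$ are $\kappa$-Lipschitz. We extend $\phi$ to a convex $\kappa$-Lipschitz function on $\mathbb R^n$, and we fix
$$d=n-m,\qquad\text{an integer }N\ge100\,n\kappa,\qquad\eta=N^{-6}.$$

### 4.2 The Rank of a Ball

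The *rank* of a ball $B$ is the least $k$ such that all subgradients of $\phi$ at points of $B$ lie within $\eta$ of one $k$-dimensional affine subspace. It is at most $n$, and it does not increase on passing to a ball contained in $B$.

We show that $F$ is almost linear in all but $k+d$ directions on a ball of rank $k$, and that near the preimages of a random value the rank drops to $k/2$.

**Lemma 4.2** (Splitting). *Let $B_{2R}(x)\subseteq\Omega$ have rank at most $k$. Then there are a surjective matrix $A\in\mathbb R^{m\times n}$ and a subspace $W$ of codimension between $d$ and $k+d$ such that*
$$\|Aw\|\ge\|w\|,\qquad\|F(z+w)-F(z)-Aw\|\le N^{-2}\|w\| \tag{5}$$
*for all $w\in W$ and $z,z+w\in B_R(x)$.*

*Proof.* Let $A=F'(z_0)$, where $z_0\in B_R(x)$ is a point at which $F$ and $\phi$ are differentiable. Openness implies $AB_1(0)\supseteq B_1(0)$. Let $T$ be the direction space of the affine subspace in the definition of the rank, and put $W=T^\perp\cap(\ker A)^\perp$. This gives the codimension and the first inequality.

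Fix unit vectors $q\in W$ and $u\in\mathbb R^m$, and put $f=\phi+\langle u,F\rangle$. Both $f$ and $2\phi-f$ are convex. On $B_{2R}(x)$ the one-sided slopes of $\phi$ in direction $q$ vary by at most $2\eta$. So those of $f$ vary by at most $4\eta$ along any segment of direction $q$ in this ball. For $z,z'\in B_R(x)$, $a\in\partial f(z)$ and $a'\in\partial f(z')$ we get
$$f(z)+R\langle a,q\rangle+4\eta R\ \ge\ f(z+Rq)\ \ge\ f(z)+\langle a,z'-z\rangle+\langle a',z+Rq-z'\rangle ,$$
that is,
$$\langle a'-a,q\rangle\le4\eta+\langle a'-a,z'-z\rangle/R .$$
Divide $[z,z']$ into $N^3$ equal parts, choose subgradients at the division points, and add the corresponding inequalities. Since $f$ is $2\kappa$-Lipschitz,
$$\langle a'-a,q\rangle\le4\eta N^3+8\kappa N^{-3}\le12\kappa N^{-3}.$$
Hence the slopes of $\langle u,F\rangle$ in direction $q$ on $B_R(x)$ differ from $\langle u,Aq\rangle$ by at most $12\kappa N^{-3}+2\eta\le N^{-2}$. Integration gives (5). ∎

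The points at which a convex function has an $\ell$-dimensional subdifferential form a set of codimension at least $\ell$ [AAC92]. We need a quantitative version, in the spirit of [CN13], with constants exponential only in $\ell$.

**Lemma 4.3** (Balls of high rank are rare). *Let $1\le\ell\le n$ and $r>0$. There is a closed set $E$ that contains the center of every ball of radius $r$ and rank at least $\ell$, and that has the following property. If $\omega>0$ and $\log\omega$ is $1/h$-Lipschitz on $B_{R+h}(x)$, then*
$$\int_{E\cap B_R(x)}\omega\ \le\ \Bigl(\frac{N^{20}r}{h}\Bigr)^{\ell}\int_{B_{R+h}(x)}\omega .$$

*Proof.* Let $C(z)=\operatorname{conv}\partial\phi(B_r(z))$ and $\delta=N^{-9}$. For a set $I$ of $\ell$ coordinates and $p\in\delta\mathbb Z^I\cap[-\kappa,\kappa]^I$, let $E_{I,p}$ consist of those $z$ for which the projection of $C(z)$ to $\mathbb R^I$ contains $p+[-\delta,\delta]^I$. These sets are closed, and there are at most $(3n\kappa/\delta)^\ell$ of them. Let $E$ be their union.

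Suppose that $B_r(z)$ has rank at least $\ell$. By John's theorem, $C(z)$ contains an ellipsoid whose $n$-fold dilation contains $C(z)$. At least $\ell$ of its semiaxes exceed $\eta/n$. So $C(z)$ contains an $\ell$-dimensional disc of radius $\eta/n$.

In a basis matrix of the direction space of this disc, choose rows $I$ with a minor of maximal modulus. By Cramer's rule, the projection from that space onto $\mathbb R^I$ has an inverse with entries in $[-1,1]$, hence of norm at most $n$. The projected disc contains a ball of radius $\eta/n^2$, and so a cube of half-side $2\delta$. Thus $z\in E$.

Monotonicity of $\partial\phi$ gives $\langle a-a',z-z'\rangle\ge-4\kappa r$ for $a\in C(z)$ and $a'\in C(z')$. Let $z,z'\in E_{I,p}$ differ only in the coordinates $I$. Choose $a,a'$ with projections $p\mp\delta\operatorname{sign}(z-z')_I$. This yields $\|z-z'\|_1\le2\kappa r/\delta$. Hence every slice of $E_{I,p}$ parallel to $\mathbb R^I$ has volume at most $(2\kappa r/\delta)^\ell$.

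At a point of $B_R(x)$, the value of $\omega$ is at most three times its mean over the cube of side $h/n$ centered there and parallel to $\mathbb R^I$. By Fubini's theorem, the integral over $E_{I,p}\cap B_R(x)$ is at most $3(2n\kappa r/(\delta h))^\ell$ times that over $B_{R+h}(x)$. Summation over $(I,p)$ proves the claim. ∎

**Lemma 4.4** (Random values). *Let $B_{2R}(x)\subseteq\Omega$ have rank at most $k$, let $1\le\ell\le n$, and let $0<r\le R/4$. Let $y$ be Gaussian with mean $\bar y\in B_R(F(x))$ and covariance $\tau^2I$, where $\tau\ge N^{-34}R$. Outside an event of probability at most*
$$N^{37(k+d)+91\ell}\,(r/R)^{\ell-d},$$
*the ball $B_r(z)$ has rank less than $\ell$ for every $z\in B_{R/2}(x)$ with $F(z)=y$.*

*Proof.* Take $A,W$ from Lemma 4.2, and put $U=W^\perp$ and $u=\dim U$. Let $\Pi$ be the orthogonal projection onto $AW$, which has codimension $u-d$ in $\mathbb R^m$. Zero-dimensional volume is counting measure.

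The map $H=(A|_W)^{-1}\Pi F$ is $\kappa$-Lipschitz. By (5), on $B_R(x)$ it satisfies
$$\|H(z+w)-H(z)-w\|\le N^{-2}\|w\|\qquad(w\in W). \tag{6}$$
So on each slice $B_R(x)\cap(p+W)$, $p\in U$, it is injective and changes volumes by a factor between $\frac12$ and $2$.

Let $\psi$ be the density of $(A|_W)^{-1}\Pi y$, and put $\omega=\psi\circ H$. For a Borel subset $X$ of a slice,
$$\tfrac12\int_X\omega\ \le\ \Pr[\Pi y\in\Pi F(X)]\ \le\ 2\int_X\omega . \tag{7}$$
In particular $\int_{B_R(x)}\omega\le2(2R)^u$.

Up to a constant, $\log\omega$ equals $-\|\Pi(F-\bar y)\|^2/(2\tau^2)$. Its Lipschitz constant on $B_R(x)$ is at most $2\kappa^2R/\tau^2\le N^{70}/R$. Apply Lemma 4.3 with radius $2r$ and $h=N^{-70}R$. For $E'=E\cap B_{3R/4}(x)$ we obtain
$$\int_{E'}\omega\le2(2R)^u\,(2N^{90}r/R)^\ell . \tag{8}$$

Call $p\in U$ *marked* if some $z'\in E'\cap(p+W)$ satisfies $\Pi F(z')=\Pi y$ and $\|F(z')-y\|\le\kappa r$. Given $p$ and $\Pi y$, there is at most one candidate $z'$. The independent component $(I-\Pi)y$ lies in a prescribed ball of radius $\kappa r$ with probability at most $(\kappa r/\tau)^{u-d}$. By (7), the expected volume of the marked set is at most $2(\kappa r/\tau)^{u-d}\int_{E'}\omega$.

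Now suppose that $F(z)=y$, where $z\in B_{R/2}(x)$ and $B_r(z)$ has rank at least $\ell$. Let $v\in U$ with $\|v\|\le r/N$. By (6), the map
$$w\mapsto w-H(z+v+w)+H(z)$$
is a contraction of $\{w\in W:\|w\|\le r/2\}$ into itself. Its fixed point gives $z'=z+v+w$ with $\Pi F(z')=\Pi y$ and $\|z'-z\|\le r$. Since $B_{2r}(z')\supseteq B_r(z)$, we have $z'\in E'$.

Thus the marked set contains a ball of radius $r/N$, whose volume is at least $(r/N^2)^u$. By Markov's inequality and (8), this has probability at most
$$4\,(2N^2)^u(\kappa R/\tau)^{u-d}(2N^{90})^\ell(r/R)^{\ell-d}\ \le\ N^{37u+91\ell}(r/R)^{\ell-d}.\qquad∎$$

### 4.3 Nested Continuation

The method evaluates a Borel function $G$ with $\|G-F\|\le\nu$ on $\Omega$. It never evaluates $\phi$. Put
$$M=N^{500},\qquad k_j=2^{j+1}(d+1),$$
and let $j^*\ge0$ be the least index with $k_{j^*}\ge n$. Then $2^{j^*}\le n$.

For $0\le j\le j^*$, the procedure $\mathrm{Halve}_j(x,y,\rho)$ receives a point with $\|G(x)-y\|\le\rho$ and seeks one with residual at most $\rho/2$. It makes up to $M$ independent attempts, each starting from $x$, and fails if all of them fail. The random target in Algorithm 2 is a quantitative form of the probability-one homotopies of [CMY78].

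> **Algorithm 1: One attempt of $\mathrm{Halve}_0(x,y,\rho)$**
>
> **Step 0.** Set $z=x$ and $\delta=\rho/N^5$.
>
> **Step $i=1,\dots,N^{6d+12}$.** Draw a standard Gaussian $g\in\mathbb R^n$. If $\|g\|\le N$ and $\|G(z+\delta g)-y\|\le\|G(z)-y\|-\delta/8$, replace $z$ by $z+\delta g$.
>
> Return $z$ as soon as $\|G(z)-y\|\le\rho/2$. Fail if this never happens.

> **Algorithm 2: One attempt of $\mathrm{Halve}_j(x,y,\rho)$ for $j\ge1$**
>
> **Step 0.** Draw $x^0$ uniformly from $B_{\rho/N}(x)$, and a standard Gaussian $g\in\mathbb R^m$. Fail if $\|g\|>N/4$. Set $\rho'=4\rho/M$.
>
> **Step $i=1,\dots,M$.** Set $y^i=(1-\frac iM)G(x^0)+\frac iM(y+\frac\rho Ng)$ and $x^i=\mathrm{Halve}_{j-1}(x^{i-1},y^i,\rho')$. Fail if this call fails.
>
> Return $x^M$.

**Proposition 4.5** (Halving the residual). *Let $\|G(x)-y\|\le\rho$, $\nu\le\rho M^{-j-1}$, $R=N^5\rho$ and $B_{2R}(x)\subseteq\Omega$. Then $\mathrm{Halve}_j(x,y,\rho)$ stays in $B_{N^4\rho}(x)$, and any point it returns has residual at most $\rho/2$. If $B_{2R}(x)$ has rank at most $k_j$, each attempt succeeds with probability at least $\frac12$.*

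*Proof.* In Algorithm 2 we have $\|G(x^0)-y\|\le\frac32\rho$, so $\|y^i-y^{i-1}\|\le\rho'/2$, where $y^0=G(x^0)$. Inductively, every inner call receives a residual of at most $\rho'$, and the final residual is at most $\rho'/2+\rho/4\le\rho/2$. The bound on $\nu$ passes to the inner calls.

Algorithm 1 accepts at most $4N^5$ steps. Hence level $j$ stays within $D_j\rho$ of $x$, where $D_0=4N$ and $D_j=1/N+4D_{j-1}$. Thus $D_j\le4N\cdot5^j\le N^4$.

We prove the last assertion by induction on $j$.

**Level $0$.** Take $A,W$ from Lemma 4.2. At an iterate $z$ that is not yet returned, write $y-F(z)=De$ with $\|e\|=1$ and $D\ge\rho/4$. Openness gives $h$ with $\|h\|\le1$ and $F(z+\delta h)=F(z)+\delta e$.

The space $U=W^\perp+\mathbb RA^\top e$ has dimension $u$ with $1\le u\le3d+3$. Call $g$ *good* if the component of $g-h$ in $U$ has norm at most $1/N$ and the component of $g$ in $U^\perp$ has norm at most $N/2$. These conditions are independent, and $g$ is good with probability at least
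$$\tfrac12\exp(-2)\Bigl(\frac{2}{N\sqrt{2\pi n}}\Bigr)^{u}\ \ge\ N^{-6d-6}.$$

Let $g$ be good, and put $\Delta=F(z+\delta g)-F(z)$. Then $\|g\|\le N$. We have $U^\perp\subseteq W$, and $\langle e,Aw\rangle=0$ for $w\in U^\perp$. So (5) gives
$$\langle e,\Delta\rangle\ge\delta-\kappa\delta/N-2\delta/N\ge\delta/2,\qquad\|\Delta\|\le N^2\delta .$$
Therefore
$$\|F(z+\delta g)-y\|^2\le D^2-D\delta+N^4\delta^2\le(D-\delta/4)^2 .$$
Since $2\nu\le\delta/8$, the step is accepted. Without the limit on $i$, the expected number of steps would be at most $4N^{6d+11}$. Markov's inequality settles this case.

**Level $j\ge1$.** Put $k=k_{j-1}$ and $r=3N^5\rho'=12R/M$. Call an index $i$ *early* if $i<N^{-28}M$, and *late* otherwise. We exclude three events, which depend only on $(x^0,g)$.

First, $\|g\|>N/4$ has probability at most $16m/N^2$.

Second, the ball $B_{N^{-23}\rho}(x^0)$ has positive rank with probability at most $2/N$. This is Lemma 4.3 with $\ell=1$, $\omega=1$ and $h=\rho/N^2$.

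Third, for some late $i$ there may be $z\in B_{R/2}(x)$ with $F(z)=y^i$ such that $B_r(z)$ has rank greater than $k$. Given $x^0$, a late $y^i$ is Gaussian with $\tau\ge N^{-34}R$ and with mean in $B_R(F(x))$. Apply Lemma 4.4 with rank bound $2k$ and $\ell=k+1$. Since $d+1\le k/2$, the total probability is at most
$$M\,N^{37(2k+d)+91(k+1)}(12/M)^{k+1-d}\ \le\ 12N^{229k}(12/M)^{k/2}\ \le\ 1/N .$$

Assume that none of these events occurs. For early $i$ we have $\|x^{i-1}-x^0\|\le iN^4\rho'\le4N^{-24}\rho$. So $B_{2N^5\rho'}(x^{i-1})$ lies in the ball of the second event and has rank $0$.

For late $i$ we have $\|F(x^{i-1})-y^i\|\le2\rho'$. Openness gives $z\in B_{2\rho'}(x^{i-1})\subseteq B_{R/2}(x)$ with $F(z)=y^i$. Then $B_{2N^5\rho'}(x^{i-1})\subseteq B_r(z)$ has rank at most $k$.

By induction, each inner call that is reached fails with conditional probability at most $2^{-M}$. The attempt therefore fails with probability at most $16m/N^2+3/N+M2^{-M}<\frac12$. ∎

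**Theorem 4.6** (Cost in terms of the condition number). *There is an absolute constant $C$ with the following property. Let $F:\Omega\to\mathbb R^m$ be $\Lambda$-controlled and open with constant $c$, and let $N\ge100nc\Lambda$ be an integer. Let $G$ be a Borel function with $\|G-F\|\le\nu$. Suppose that*
$$\|G(x_0)\|\le\rho_0,\qquad B_{N^6c\rho_0}(x_0)\subseteq\Omega,\qquad0<\varepsilon\le\tfrac12,\qquad\varepsilon\rho_0\ge N^{C(1+\log n)}\nu .$$
*Then a randomized algorithm, given $c,N,x_0,\rho_0,\varepsilon$, finds $x$ with $\|G(x)\|\le\varepsilon\rho_0$. Its expected number of evaluations of $G$ is at most*
$$N^{C(1+n-m+\log n)}\log(1/\varepsilon).$$

*Proof.* Scale to $c=1$. For $\rho=\rho_0,\rho_0/2,\dots$, as long as $\rho>\varepsilon\rho_0$, call $\mathrm{Halve}_{j^*}(x,0,\rho)$ at the current point until it succeeds. The iterates stay within $2N^4\rho_0$ of $x_0$, and every ball has rank at most $k_{j^*}$. So Proposition 4.5 applies, and each $\rho$ takes at most two calls in expectation.

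The cost $T_j$ of one call satisfies $T_0\le M(N^{6d+12}+1)$ and $T_j\le M(1+MT_{j-1})$. The claim follows from $j^*\le\log_2n$. ∎

**Corollary 4.7** (Exact roots). *Let $F$ be an open square ANF of encoding length $\beta$, with a given constant $c$ and with $\Lambda$ from (4). An exact root can be found with $\beta^{O(1)}(2nc\Lambda)^{O(1+\log n)}$ expected evaluations of $F$ and one linear program.*

*Proof.* Start at $0$ and reduce the residual below $2^{-q}$, where $q$ is a sufficiently large polynomial in $\beta$. Let $P_\sigma$ contain the final point. The minimum of $\|F_\sigma\|_\infty$ on $\overline{P_\sigma}$ is the value of a linear program of polynomial length. Being smaller than $2^{-q}$, it is zero. ∎

The tolerance $\nu$ also lets us treat the setting of [RLSG18], where only the linearization at the root is assumed to be metrically regular.

**Corollary 4.8** (Open linearization). *Let $F$ be a square PCS function with root $x^*$. On the open ball of radius $\tilde R$ about $x^*$, let $\lozenge_{x^*}F$ be $\Lambda$-controlled and open with constant $c$, and let*
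$$\|x-x^*\|\le c\|\lozenge_{x^*}F(x)\|,\qquad\|F(x)-\lozenge_{x^*}F(x)\|\le\tfrac\gamma2\|x-x^*\|^2 .$$
*Let $N\ge100nc\Lambda$. For an absolute constant $C'$, the method applied to $G=F$ converges almost surely to $x^*$ from every point within $N^{-C'(1+\log n)}\min(\tilde R,1/(c\gamma))$ of $x^*$. Each halving of the residual bound takes $N^{O(1+\log n)}$ expected evaluations.*

*Proof.* Scale to $c=1$. Within distance $\min(\tilde R,1/\gamma)$ of $x^*$ we have $\frac12\|x-x^*\|\le\|F(x)\|\le2\kappa\|x-x^*\|$. Start with $\rho_0=\|F(x_0)\|$. A call with parameter $\rho$ then begins within $2\rho$ of $x^*$, and its analysis involves only $B_{N^6\rho}(x^*)$. On this ball $F$ differs from $\lozenge_{x^*}F$ by at most $\gamma N^{12}\rho^2$. For large $C'$, this is at most $\rho M^{-j^*-1}$, and $N^6\rho<\min(\tilde R,1/\gamma)$. So Proposition 4.5 applies to every call in turn. ∎

### 4.4 Counterexample

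The term $n-m$ in Theorem 4.6 cannot be dropped. The example hides all useful descent in a narrow cone, a known device in oracle lower bounds, cf. [KS22].

**Proposition 4.9.** *Let $n>m$ and $\kappa\ge16$. Suppose that a randomized algorithm, which sees only function values, finds with probability at least $\frac12$ a point with $\|F(x)\|\le\frac12\|F(0)\|$ for every $\kappa$-controlled $F:\mathbb R^n\to\mathbb R^m$ that is open with constant $1$. Then in the worst case it makes at least $\frac12(\kappa/8)^{(n-m)/2}-1$ evaluations.*

*Proof.* Put $\lambda=\kappa/2$. For a unit vector $v\in\mathbb R^{n-m+1}$ let $F_v(\xi,\zeta)=(f_v(\xi),\zeta)$, where $\zeta\in\mathbb R^{m-1}$ and
$$f_v(\xi)=1+(\lambda-1)\|\xi\|-\max\bigl(\lambda\langle v,\xi\rangle,(\lambda-2)\|\xi\|\bigr).$$
The sum of the two convex terms shows that $F_v$ is $\kappa$-controlled.

Outside the interior of the cone $C_v=\{\lambda\langle v,\xi\rangle\ge(\lambda-2)\|\xi\|\}$ we have $f_v=1+\|\xi\|$. In the cone, the slope in direction $v$ is at most $-1$. So we can decrease $f_v$ at rate at least $1$ by moving radially inwards until we are in $C_v$, and then along $v$. We can increase it at rate at least $1$ by moving along $-v$ until we leave the interior of $C_v$, and then radially outwards (along $-v$ if we are at $0$). Hence $F_v$ is open with constant $1$.

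Let $v$ be uniform on the sphere. A fixed $\xi\ne0$ lies in $C_v$ only if $v$ is within $2/\sqrt\lambda$ of $\xi/\|\xi\|$. By monotonicity of the surface area of convex bodies, this has probability at most $(4/\lambda)^{(n-m)/2}$. Until a query has $\xi\in C_v\setminus\{0\}$, all answers are independent of $v$. The output must also have $\xi$ in this set. A union bound over the queries and the output proves the claim. ∎

For $\kappa\ge\max(n,16)$ and $n-m\ge\log_2 n\ge1$, the cost of halving the residual is therefore $\kappa^{\Theta(n-m)}$.

## 5 Conclusion and Final Remarks

An open square PL system has a root for two reasons. Its residual has no nonzero local minimum, and each of its continuation paths that begins must end at a root. Theorem 3.4 shows that the problem is exactly as hard as the intersection of the two corresponding classes, PLS and PPADS. The cheap steps observed in [RLSG18] thus cannot be explained by openness alone, unless all of SOPL is easy.

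Conditioning gives a partial explanation. A single open equation can require exponentially many evaluations at a constant condition number, whereas a square open system requires only quasi-polynomially many. The exponents in Section 4 were chosen to keep the estimates simple, and the method is not meant for practical use in this form.

Two questions remain open. We do not know whether the term $\log n$ in Theorem 4.6 is necessary. Further, the maps of Section 3 have large switching depth, as they must in the plane, where bounded depth allows only polynomially many cells. It would be interesting to know whether Open Root remains complete in growing dimension when $L=0$.
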